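\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Pm}{\mathbb P_m}
\newcommand{\DD}{\mathbb D}
\newcommand{\LL}{\mathcal L}
\newcommand{\EE}{\mathcal E}
\newcommand{\lo}{1_{\rm long}}
\newcommand{\nt}{n_{\rm tree}}
\newcommand{\nm}{n_{\min}}

\title{\bf Uniform convergence rates and minimax optimality of interval censored recursive forests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The quasi-honest interval censored recursive forest (ICRF) was shown by Cho, Jewell and Kosorok to be uniformly consistent for terminal nodes of size $n^\beta$, $1/2<\beta<1$. We show that the node size need only grow faster than $\log n$, and that this order cannot be reduced. Under bounds on the failure and monitoring densities, we give finite-sample error bounds that hold simultaneously for all nodes, however the splits use the outcomes. With $p$ covariates and a stopping rule based on side lengths, the ICRF attains the uniform rate $(\log n/n)^{1/(p+3)}$. Under further smoothness, its kernel-smoothed version attains $(\log n/n)^{2/(2p+5)}$. These rates hold, and are minimax optimal, when the joint density of consecutive monitoring times vanishes at a polynomial rate on the diagonal. When that density is only bounded, the same conclusions hold up to logarithmic factors.
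\end{abstract}

\section{Introduction}

A failure time is interval censored when it is known only to fall between two examinations. The standard estimator of its distribution is the nonparametric maximum likelihood estimator (NPMLE). With more than one examination per subject, the NPMLE has no explicit form, and its value at one time depends on the observations at all other times.

Random survival forests (Ishwaran et al., 2008; Zhu and Kosorok, 2012) bring in covariates by fitting a survival curve in each terminal node of many trees. Cho, Jewell and Kosorok (2022), abbreviated CJK, developed the interval censored recursive forest (ICRF), whose quasi-honest version fits the NPMLE in each node. Their main result, Theorem 3 of that paper, is uniform consistency over time and covariates. It is stated for two examinations, failure and monitoring distributions that are Lipschitz in the covariates, and nodes of size $n^\beta$ with $1/2<\beta<1$. It gives no rate.

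More is known when the node estimator is explicit. Wager and Walther (2015) handled outcome-dependent splits through bounds that are uniform over rectangles, a device we also use, and Cui et al.\ (2022) treated right censoring. Optimal uniform rates for regression were obtained by Zhang, Ji and Bradic (2024) and by Bettinger, Portier and Saumard (2025), who identified the role of the shape of the nodes. For current status data with a covariate, Plancade (2011) derived minimax rates in $L_2$.

The theory of the NPMLE has been developed mainly for identically distributed data. Groeneboom and Wellner (1992) give its characterization and a uniform rate for current status data. Schick and Yu (2000) and van der Vaart and Wellner (2000) prove consistency for a random number of examinations. Groeneboom (1996) gives the local theory for two separated examinations, and Geskus and Groeneboom (1999) treat smooth functionals. Smoothing is studied by Groeneboom, Jongbloed and Witte (2010) and Groeneboom (2014). These results do not apply to a terminal node. Its subjects have different failure and monitoring distributions, so the pooled likelihood is misspecified, and the node is chosen using the same outcomes that enter the likelihood.

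We resolve both difficulties with an exponential inequality that treats sampling noise and within-node heterogeneity as one perturbation of the interval probabilities, together with a maximum principle for the NPMLE. This yields what are, to our knowledge, the first convergence rates for the ICRF, along with lower bounds showing their optimality. A simpler argument gives consistency with much smaller nodes than CJK require, and with no continuity of the monitoring distribution in the covariates.

Section~\ref{s:setup} gives the model, and Section~\ref{s:method} recalls the estimator. The assumptions and theorems are in Section~\ref{s:main}, and their limitations are discussed in Section~\ref{s:discuss}. All proofs are in the Supplementary Materials that follow.

\section{Data setup and model}\label{s:setup}

Let $T>0$ be the failure time and $X\in\mathcal X=[0,1]^p$ the covariate. Write $F_0(t|x)=1-S_0(t|x)=\Pr(T\le t|X=x)$. A subject is examined at times $0<U_1<\dots<U_N<\infty$, where $N$ may be random and $1\le N\le M$. Censoring is non-informative in the usual sense that $(N,U_1,\dots,U_N)$ is independent of $T$ given $X$. With $U_0=0$ and $U_{N+1}=\infty$, we call the intervals $(U_{j-1},U_j]$ the \emph{cells} of the subject. The data are $n\ge3$ independent copies of $(X,I)$, where $I=(L,R]$ is the cell containing $T$. For a fixed $\tau>0$, the loss is
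$$\|\hat S-S_0\|_\tau=\sup_{t\in[0,\tau],\,x\in\mathcal X}|\hat S(t|x)-S_0(t|x)|.$$

\section{Interval censored recursive forests}\label{s:method}

\subsection{Quasi-honest forests}
The ICRF runs for a fixed number $K$ of iterations and grows $\nt$ trees in each. Every tree uses a subsample of size $n'\in[n/2,n]$, drawn without replacement and independently of the data; CJK take $n'=\lceil0.95n\rceil$. The tree divides $\mathcal X$ into rectangles by axis-parallel cuts, which may depend on all the outcomes and on earlier iterations. Given the data and the earlier iterations, the trees are independent.

For a rectangle $A$, let $n_A$ be the number of subsample points in it. Let $\hat F_A=1-\hat S_A$ be any distribution function maximizing $\prod_{X_i\in A}\{F(R_i)-F(L_i)\}$ over those points. The forest $\hat S_n(t|x)$ averages $\hat S_A(t)$ over the terminal nodes containing $x$. Our upper bounds hold for every iteration, and hence for the iteration selected by out-of-bag error.

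\subsection{Splitting rules}
Besides the random-split trees analyzed by CJK, we consider trees \emph{of resolution $r\le1$}. In such a tree, a cut is allowed if both daughter nodes have all sides at least $r$, and growth continues until no cut is allowed. Any criterion may choose among the allowed cuts, including the generalized Wilcoxon and log-rank statistics of CJK. All sides of the terminal nodes lie in $[r,2r)$. This is a simple instance of the shape regularity of Bettinger et al.\ (2025).

\subsection{Smoothed forests}
Let $k_h$ be the $N(0,h^2)$ density. Smoothing the distribution $\hat F_A$ with this kernel, reflected at zero, gives
$$\tilde F_A(t)=1-\tilde S_A(t)=\int_0^\infty\{k_h(t-s)-k_h(t+s)\}\hat F_A(s)\,ds.$$
The smoothed forest $\tilde S_n$ averages the $\tilde S_A$.

\section{Uniform consistency and convergence rates of ICRF}\label{s:main}

For a rectangle $A$, define
$$\omega(A)=\sup_{x,x'\in A}\|F_0(\cdot|x)-F_0(\cdot|x')\|_\infty,\qquad
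\lambda(A)=\omega(A)+\Big(\frac{p\log n}{n_A}\Big)^{1/3}.$$
A bound holds \emph{uniformly over nodes} if, for a given subsample and with probability at least $1-n^{-2}$, it holds for all rectangles with $n_A\ge1$, all $x\in A$ and all versions of the NPMLE. In asymptotic statements $p$ is fixed.

\subsection{Uniform consistency}

\begin{assumption}[Identifiability]\label{a:id}
For each $\epsilon>0$ there is $\eta(\epsilon)\in(0,1]$ such that, for all $x$ and $t\in[0,\tau]$, each of the following events has probability at least $\eta(\epsilon)$ given $X=x$:
\begin{align*}
&U_j\ge t\text{ and }F_0(U_j|x)\le F_0(t|x)+\epsilon\text{ for some }0\le j\le N+1;\\
&U_j\le t\text{ and }F_0(U_j|x)\ge F_0(t|x)-\epsilon\text{ for some }0\le j\le N+1.
\end{align*}
\end{assumption}

\begin{assumption}[Dependence on the covariates]\label{a:cont}
In the supremum norm, the map $x\mapsto F_0(\cdot|x)$ is (a) continuous, or (b) Lipschitz with constant $L_S>0$ with respect to $\|\cdot\|_1$.
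\end{assumption}

\begin{assumption}[Covariate density]\label{a:cov}
$X$ has a density with values in $[\zeta^{-1},\zeta]$.
\end{assumption}

\begin{assumption}[Regular random-split trees; Wager and Athey, 2018]\label{a:tree}
Each cut leaves at least a fraction $\alpha\in(0,1/2]$ of the node's points on either side. Terminal nodes contain between $\nm$ and $2\nm-1$ points. Given the data and the preceding cuts, each variable is chosen with probability at least $\pi/p$, where $\pi>0$.
\end{assumption}

\begin{theorem}[Uniform consistency with small nodes]\label{t:cons}
(a) Under Assumption~\ref{a:id} there is $C=C(M)$ such that, uniformly over nodes,
$$\sup_{t\le\tau}|\hat S_A(t)-S_0(t|x)|\le\inf_{\epsilon>0}\big[\epsilon+C\{\lambda(A)/\eta(\epsilon)\}^{1/2}\big].$$
(b) Suppose also that Assumptions~\ref{a:cont}(a), \ref{a:cov} and \ref{a:tree} hold. If $\nm/\log n\to\infty$, $\nm/n\to0$ and $\nt\to\infty$, then $\|\hat S_n-S_0\|_\tau\to0$ in probability.
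\end{theorem}

Assumptions 1 and 2 of CJK, with their Lipschitz conditions taken over the whole range of the monitoring times, imply our Assumptions~\ref{a:id} and \ref{a:cont}; see Section~\ref{p:cons}. CJK leave the number of trees unspecified, but some condition on it is needed. In a single tree with $p\ge3$ and uniformly chosen variables, the nodes never cut along the first variable form a supercritical branching process. With probability bounded away from zero, a terminal node then spans the whole range of that variable.

\subsection{Rates of convergence}
We now scale time so that all examinations occur in $(0,1)$, and we take $\tau<1$. Given $X=x$, let $q(t|x)$ be the intensity of the points $U_1,\dots,U_N$, that is, the density of their expected counting measure. Let $g(l,r|x)$ be the intensity of the pairs $(U_j,U_{j+1})$, $1\le j<N$.

\begin{assumption}[Bounded densities]\label{a:dens}
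There are $c_0\ge2$ and $\rho\ge0$ such that, for every $x$, the function $F_0(\cdot|x)$ has a density $f_0(\cdot|x)$ on $[0,1]$, both $f_0(\cdot|x)$ and $q(\cdot|x)$ take values in $[c_0^{-1},c_0]$ there, and $g(l,r|x)\le c_0(r-l)^\rho$.
\end{assumption}

Set $\kappa=1$ if $\rho>0$ and $\kappa=\log n$ if $\rho=0$. The case $\rho>0$ covers current status data and separated examinations, and it also allows arbitrarily close examinations. Two or more independent uniform examination times give $\rho=0$.

\begin{theorem}[Uniform rate of ICRF]\label{t:rate}
(a) Under Assumption~\ref{a:dens} there is $C=C(M,c_0,\rho)$ such that, uniformly over nodes,
$$|\hat S_A(t)-S_0(t|x)|\le\frac{C\kappa\lambda(A)}{1-t},\qquad0\le t<1.$$
If $S_0(1|x)=0$ for all $x$, the bound $C\kappa\lambda(A)$ holds on all of $[0,1]$.

Suppose also that Assumptions~\ref{a:cont}(b) and \ref{a:cov} hold.

(b) Under Assumption~\ref{a:tree}, with $\nm/\log n\to\infty$ and $\nt\ge\nm$,
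$$\|\hat S_n-S_0\|_\tau=O_P\Big[\kappa\Big\{\Big(\frac{\log n}{\nm}\Big)^{1/3}+\Big(\frac{\nm}n\Big)^\gamma\Big\}\Big],\qquad
\gamma=\frac{\log\{1-\pi\alpha/(9\zeta^2p)\}}{\log\alpha}.$$

(c) For any number of trees of resolution $r\asymp(\log n/n)^{1/(p+3)}$,
$$\|\hat S_n-S_0\|_\tau=O_P\{\kappa(\log n/n)^{1/(p+3)}\}.$$
\end{theorem}

Part (b) gives a polynomial rate for $\nm\asymp n^\beta$ with any $0<\beta<1$. Under one more assumption, smoothing improves the exponent in part (c).

\begin{assumption}[Smoothness in time]\label{a:smooth}
For every $x$, we have $S_0(1|x)=0$, and $f_0$, $q$ and $g$ are Lipschitz in their time arguments with constant $c_0$ (on $\{l<r\}$ in the case of $g$).
\end{assumption}

\begin{theorem}[Uniform rate of smoothed ICRF]\label{t:smooth}
(a) Under Assumptions~\ref{a:dens} and \ref{a:smooth} there is $C=C(M,c_0,\rho,\tau)$ such that, for each $h\in(0,1]$ and uniformly over nodes,
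$$\sup_{t\le\tau}|\tilde S_A(t)-S_0(t|x)|\le C\Big\{h^2+\Big(\frac{p\log n}{n_Ah}\Big)^{1/2}+\kappa\omega(A)+\frac{\lambda(A)^2\log^6n}{h}\Big\}.$$
(b) Suppose also that Assumptions~\ref{a:cont}(b) and \ref{a:cov} hold. For any number of trees of resolution $r\asymp(\log n/n)^{2/(2p+5)}$, and for $h\asymp r^{1/2}$,
$$\|\tilde S_n-S_0\|_\tau=O_P\{\kappa(\log n/n)^{2/(2p+5)}\}.$$
\end{theorem}

\subsection{Lower bounds}
Let $\mathcal F_1$ be the set of $F_0$ allowed by Assumptions~\ref{a:cont}(b) and \ref{a:dens}. Let $\mathcal F_2$ be the subset also allowed by Assumption~\ref{a:smooth}. The bounds of Theorems~\ref{t:rate} and \ref{t:smooth} are uniform over $\mathcal F_1$ and $\mathcal F_2$, respectively.

\begin{theorem}[Optimality]\label{t:lower}
(a) Fix any law of the covariates and examinations that satisfies Assumptions~\ref{a:cov} and \ref{a:dens}. For $s=1,2$ there is $c>0$ such that
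$$\liminf_{n\to\infty}\ \inf_{\hat S}\ \sup_{F_0\in\mathcal F_s}\Pr\Big\{\|\hat S-S_0\|_\tau\ge c\Big(\frac{\log n}{\kappa n}\Big)^{1/(p+2+1/s)}\Big\}\ge\frac12,$$
where the infimum is over all estimators.

(b) Let $p=K=1$, let $X$ be uniform, and let there be two independent uniform examination times, independent of $X$. Cut nodes at their medians until they have fewer than $2\nm$ points, and choose the version of each NPMLE from its node's intervals alone. If $\liminf\nm/\log n<\infty$, then, whatever the number of trees, there is an $F_0\in\mathcal F_2$ not depending on $x$ for which $\|\hat S_n-S_0\|_\tau$ does not tend to zero in probability.
\end{theorem}

The exponents in (a) are $1/(p+3)$ and $2/(2p+5)$. Thus Theorems~\ref{t:rate}(c) and \ref{t:smooth}(b) are optimal up to constants for $\rho>0$, and up to logarithms for $\rho=0$. The example in (b) satisfies Assumptions~\ref{a:id}--\ref{a:tree}, so the condition $\nm/\log n\to\infty$ in Theorem~\ref{t:cons} cannot be weakened.

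\section{Discussion}\label{s:discuss}
The quasi-honest ICRF uses each outcome both to choose the nodes and to fit them. The results above show that this does not prevent it from attaining the minimax rate. They also show that its smoothing step improves the order of the error.

Several questions remain. We have not analyzed the exploitative prediction rule of CJK, which does not fit an NPMLE. We do not claim that the exponent $\gamma$ is sharp, and a logarithmic gap remains when $\rho=0$. Theorem~\ref{t:smooth}, unlike Theorems~\ref{t:cons} and \ref{t:rate}, excludes survival beyond the monitoring period. Finally, $r$ and $h$ are deterministic here, and we do not know whether out-of-bag tuning attains the same rates.

\section*{Supplementary Materials}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Preliminaries}
We write $\lesssim$ for inequality up to a constant of the kind allowed in the theorem being proved. Probabilities are outer probabilities where necessary. The standard concentration, symmetrization and contraction inequalities used below are in Boucheron, Lugosi and Massart (2013).

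\textbf{Reduction to one node.} Condition on the covariates of a subsample. Rectangles pick out at most $n^{2p}$ nonempty subsets of it. Fix one, label its members $1,\dots,m$, and let $\hat F$ be any of its NPMLEs. Put
$$F_i=F_0(\cdot|X_i),\qquad H=F_1,\qquad u=\hat F-H,\qquad\omega=\max_i\|F_i-H\|_\infty,$$
$$\Lambda=C_0p\log n,\qquad\lambda=4\omega+(\Lambda/m)^{1/3}.$$
If $A$ picks out this subset, then $\lambda\lesssim\lambda(A)$ and $\|H-F_0(\cdot|x)\|_\infty\le\omega(A)$ for $x\in A$. It therefore suffices to bound the error relative to $H$. Each proof excludes $O(m^5)$ events of probability at most $2e^{-\Lambda}$. A large absolute constant $C_0$ then makes the conclusion uniform over nodes. We may assume that $\lambda$ is below any fixed constant, since otherwise the bounds are trivial.

\textbf{Notation.} Relabel the endpoint $U_0$ as $-\infty$. An interval is \emph{left-censored} if $L=-\infty$, \emph{right-censored} if $R=\infty$, and \emph{interior} otherwise. Distribution functions equal $0$ at $-\infty$ and $1$ at $\infty$. All other functions of time are set to zero at $\pm\infty$. Write $F_I=F(R)-F(L)$ for a distribution function, and $\Delta v=v(R)-v(L)$ for other functions. A ratio with zero numerator is zero.

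Let $\Pm$ average over $I_1,\dots,I_m$, and let $P=E\,\Pm$. For a function $f$ of an interval, let $\nu_if$ be the expected sum of $f$ over all the cells of subject $i$, and let $\nu=m^{-1}\sum_i\nu_i$. Conditional independence and telescoping give
\begin{equation}\label{e:nu}
Pf=\frac1m\sum_i\nu_i(F_{i,I}f),\qquad|F_{i,I}-H_I|\le2\omega\le\lambda/2,\qquad\nu(\Delta v)=0.
\end{equation}
For a fixed set $\mathcal A$ of intervals, Bernstein's inequality gives, with probability at least $1-2e^{-\Lambda}$,
\begin{equation}\label{e:count}
\tfrac12P(\mathcal A)-C\lambda^3\le\Pm(\mathcal A)\le2P(\mathcal A)+C\lambda^3.
\end{equation}

Every nondecreasing $F$ with values in $[0,1]$ agrees with a distribution function at the observed endpoints. Differentiating the log likelihood from $\hat F$ toward $F$ gives the usual optimality condition
\begin{equation}\label{e:kkt}
\Pm(F_I/\hat F_I)\le1.
\end{equation}
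In particular, if $\hat F-v$ is nondecreasing with values in $[0,1]$, then
\begin{equation}\label{e:dir}
\Pm(\Delta v/\hat F_I)\ge0\qquad\text{and}\qquad\Delta v\le\hat F_I.
\end{equation}

\begin{lemma}\label{l:ulln}
Let $\Phi(z,I)\in[-1,1]$ be Lipschitz in $z$ with constant $2/(H_I\vee\lambda)$. With probability at least $1-e^{-\Lambda}$, we have $(P-\Pm)\Phi(\Delta v,I)\le C\lambda$ for all $v$ of total variation at most $2$ on the extended time axis.
\end{lemma}
\begin{proof}
Put $c_i=2/(H_{I_i}\vee\lambda)$. By \eqref{e:nu}, $Ec_i^2\le6(M+1)/\lambda$. By symmetrization and contraction, the expected supremum is at most $2m^{-1}E\sup_v\sum_i\varepsilon_ic_i\{v(R_i)-v(L_i)\}$, where the $\varepsilon_i$ are random signs. Order the terms involving $R_i$ by $R_i$, and those involving $L_i$ by $L_i$. Summation by parts bounds each sum by twice its largest absolute partial sum of the $\varepsilon_ic_i$. By Doob's inequality, the expectation is $\lesssim(m\lambda)^{-1/2}\le\lambda$. The bounded differences inequality adds $(2\Lambda/m)^{1/2}\lesssim\lambda$.
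\end{proof}

\begin{lemma}\label{l:weight}
Suppose Assumption~\ref{a:dens} holds. Fix $\delta\ge\lambda$ and a weight $w_0(I)\in[0,1]$. Outside $O(m^4)$ events of probability at most $e^{-\Lambda}$, the following holds for all $f=w_0\,1(L\in J_1,R\in J_2)$, where $J_1,J_2$ are intervals of the extended time axis:
\begin{equation}\label{e:up}
\Pm\{f/(H_I+\delta)\}\le\nu f+C\delta^2.
\end{equation}
If $w_0=0$ on $\{H_I\le\delta\}$, then also
\begin{align}
\Pm\{f/(H_I-\delta)\}&\ge\nu f-C\delta^2,\label{e:down}\\
|\Pm(f/H_I)-\nu f|&\le\delta\,\nu(f/H_I)+C\delta^2.\label{e:both}
\end{align}
\end{lemma}
\begin{proof}
Fix $f$ and let $\theta=\delta/2$. From $e^y-1\le y/(1-y)$ for $0\le y<1$, and from $F_{i,I}\le H_I+\theta$,
$$E\exp\frac{\theta f(I_i)}{H_{I_i}+\delta}\le1+\nu_i\frac{(H_I+\theta)\theta f}{H_I+\delta-\theta f}\le e^{\theta\nu_if}.$$
From $1-e^{-y}\ge y/(1+y)$ for $y\ge0$, and from $F_{i,I}\ge H_I-\theta$,
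$$E\exp\frac{-\theta f(I_i)}{H_{I_i}-\delta}\le1-\nu_i\frac{(H_I-\theta)\theta f}{H_I-\delta+\theta f}\le e^{-\theta\nu_if}.$$
Markov's inequality gives \eqref{e:up} and \eqref{e:down} with remainder $\Lambda/(m\theta)\le2\delta^2$. Apply this to all $J_1,J_2$ with finite endpoints on a grid of mesh $1/m$. General intervals are approximated from outside for \eqref{e:up} and from inside for \eqref{e:down}. This changes $\nu f$ by $O(1/m)=O(\delta^2)$. Finally, \eqref{e:both} follows by using the weights $w_0(H_I+\delta)/(2H_I)$ and $w_0(H_I-\delta)/H_I$.
\end{proof}

\textbf{From nodes to forests.} Under Assumption~\ref{a:cov}, apply Bernstein's inequality to the rectangles with corners on a grid of mesh $1/n$. This shows that, with probability at least $1-n^{-2}$, every rectangle satisfies
\begin{equation}\label{e:rect}
n_A/2-C\log n\le n'\Pr(X\in A)\le2n_A+C\log n.
\end{equation}
Call a tree \emph{good} if its subsample satisfies \eqref{e:rect} and the node bound in use. The expected fraction of other trees is at most $2n^{-2}$, so they contribute $O_P(n^{-2})$ to the error of the forest.

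Let $A_b(x)$ be the terminal node containing $x$ in tree $b$. The next lemma makes the diameter argument of Wager and Athey (2018) uniform in $x$.

\begin{lemma}\label{l:diam}
Suppose Assumptions~\ref{a:cov} and \ref{a:tree} hold and $\nm/\log n\to\infty$. Let $\alpha'=\alpha/(9\zeta^2)$. For large $n$ and every integer $1\le d\le\log\{n'/(2\nm)\}/\log(1/\alpha)$,
$$E\sup_x\frac1{\nt}\sum_b\operatorname{diam}A_b(x)\lesssim(1-\pi\alpha'/p)^d+\Big(\frac{d+\log\nt}{\nt}\Big)^{1/2}+n^{-2}.$$
\end{lemma}
\begin{proof}
Every terminal node has depth at least $d$. In a good tree, $n'\Pr(X\in A)/n_A\in[1/3,3]$ for every node. Each daughter thus has at least a fraction $\alpha'$ of its parent's volume. So side $j$ of $A_b(x)$ is at most $y_b(x)=(1-\alpha')^{N_b(x)}$, where $N_b(x)$ counts the cuts along variable $j$ among the first $d$ cuts on the path to $x$.

Given the data and the earlier iterations, the $y_b$ are independent and $Ey_b(x)\le(1-\pi\alpha'/p)^d$. As $x$ varies, the vector $(y_b(x))_b$ takes at most $(2^d\nt)^p$ values. Symmetrization and the maximal inequality for finitely many Rademacher sums give the second term. Now sum over $j$.
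\end{proof}

\subsection{Proof of Theorem~\ref{t:cons}}\label{p:cons}
(a) We use a regularized form of the convexity argument of van der Vaart and Wellner (2000). Let
$$\Phi(z,I)=\frac{2H_I}{H_I+(H_I+z)_++\lambda}-1.$$
For $a=\hat F_I>0$ and $b=H_I$,
$$b/a-1\ge2(b-a)/(a+b)\ge2\Phi(\Delta u,I).$$
Hence \eqref{e:kkt} gives $\Pm\Phi(\Delta u,I)\le0$, and Lemma~\ref{l:ulln} gives $P\Phi(\Delta u,I)\lesssim\lambda$.

Now consider any set of examination times. Let $a_j$ and $b_j$ be the masses that $\hat F$ and $H$ give to its cells. By \eqref{e:nu}, the mean of $\Phi(\Delta u,I)$ under $F_i$, given these times, is within $C\lambda$ of
$$\sum_jb_j\frac{b_j-a_j}{a_j+b_j}=\frac12\sum_j\frac{(a_j-b_j)^2}{a_j+b_j}\ge\frac14\Big(\sum_j|a_j-b_j|\Big)^2\ge\max_ju(U_j)^2.$$
Fix $t\le\tau$. By monotonicity of $\hat F$, one of the two events in Assumption~\ref{a:id}, chosen according to the sign of $u(t)$, implies $\max_j|u(U_j)|\ge|u(t)|-\epsilon-2\omega$. Therefore $\eta(\epsilon)(|u(t)|-\epsilon-2\omega)_+^2\lesssim\lambda$, which proves (a).

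(b) Apply Lemma~\ref{l:diam} with $d\to\infty$ slowly. The average diameter tends to zero in probability, uniformly in $x$. By uniform continuity, for each $\epsilon>0$ we have $\omega(A)\le\epsilon+C_\epsilon\operatorname{diam}A$. Thus the average of $\lambda(A_b(x))$ also tends to zero uniformly in $x$. Part (a) and Jensen's inequality finish the proof. \qed

\textbf{Comparison with the assumptions of CJK.} Their Lipschitz condition on $S_0$ is our Assumption~\ref{a:cont}(b). Their conditions also make $F_0$ jointly continuous and the law of $(U_1,U_2)$ weakly continuous in $x$. They require its density to be positive where $0<F_0(l|x)<F_0(r|x)<1$.

Suppose the probability of the first event in Assumption~\ref{a:id} tended to zero along $(t_k,x_k)\to(t,x)$. If $F_0(t|x)>1-\epsilon$, the event holds with $j=N+1$ for large $k$, a contradiction. Otherwise consider the open interval $O=\{s:\epsilon/4<F_0(s|x)-F_0(t|x)<\epsilon/2\}$. Then $\liminf_k\Pr(U_1\in O|x_k)\ge\Pr(U_1\in O|x)>0$, and $U_1\in O$ implies the event for large $k$. This is again a contradiction. The second event is symmetric, so Assumption~\ref{a:id} follows by compactness.

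\subsection{Proof of Theorem~\ref{t:rate}}
Let $w(t)=1$ if $H(1)=1$, and $w(t)=1-t$ otherwise. We prove
\begin{equation}\label{e:goal}
\Gamma:=\sup_{t\in[0,1]}w(t)u(t)\lesssim\kappa\lambda.
\end{equation}
The argument uses neither right continuity of $\hat F$ nor $F_i(0)=0$. It therefore applies after the reflection $F(t)\mapsto1-F(1-t)$, under which $H(1)$ becomes $1$. This gives $\sup_{[0,1]}(-u)\lesssim\kappa\lambda$, and part (a) follows.

Put $\sigma=2c_0\lambda$. Call an interval \emph{short} if it is interior and $H_I\le2\sigma$, and \emph{long} otherwise. Divide $[0,1]$ into equal \emph{bins} $B_1,B_2,\dots$ of length between $\lambda/4$ and $\lambda/2$. By \eqref{e:count},
\begin{equation}\label{e:bins}
\Pm(L\in B_k,\ R\in B_{k+j-1})\lesssim\lambda^3\{1+j(j\lambda)^\rho\},\qquad j\ge1.
\end{equation}
So the short intervals with an endpoint in a given bin have $\Pm$-mass $O(\lambda^3)$, and all short intervals together have mass $O(\lambda^2)$.

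\textbf{Step 1: a linear inequality.} Let $H_I^*$ equal $H_I+\lambda$, $H_I$ or $H_I-\lambda$ for left-censored, interior or right-censored $I$, respectively. We claim that every interval $J\subset\{t\in[0,1]:H(t)<1-\lambda\}$ satisfies
\begin{equation}\label{e:cut}
Z(J):=\Pm(\lo\,\Delta1_J/H_I^*)\le C(\kappa\lambda|J|+\lambda^2).
\end{equation}
Take $\delta=\lambda$ in Lemma~\ref{l:weight}. Apply \eqref{e:up} to $\lo1_J(R)(H_I+\lambda)/(2H_I^*)$, and \eqref{e:down} to $\lo1_J(L)(H_I-\lambda)_+/H_I^*$. On the intervals that contribute, the ratios $(H_I\pm\lambda)/H_I^*$ equal $1\pm\lambda/H_I$ if $I$ is interior, and $1$ otherwise. Since $\int_\lambda^1z^{\rho-1}dz\lesssim\kappa$,
$$Z(J)\le\nu(\lo\Delta1_J)+C(\kappa\lambda|J|+\lambda^2).$$
By \eqref{e:nu}, $\nu(\lo\Delta1_J)\le\nu(\text{short},\,L\in J,\,R\notin J)\lesssim\lambda^2$. This proves \eqref{e:cut}.

\textbf{Step 2: an integrated bound.} Let $v=(u-\lambda)_+$. Then $\hat F-v=\hat F\wedge(H+\lambda)$, so \eqref{e:dir} applies. Also $(\Delta v)_-\le H_I$. Put $\Phi=(\Delta v)_-/(H_I\vee\lambda)\in[0,1]$.

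In each of the three types of interval, $\Delta v>0$ implies $\hat F_I\ge H_I^*$, and $\Delta v<0$ implies $\hat F_I\le H_I^*+\Delta v$ and $H_I^*\le H_I$. Since $z/(1+z)\le z-z^2$ on $(-1,0]$, every observed long interval satisfies $\Delta v/\hat F_I\le\Delta v/H_I^*-\Phi^2$. Together with \eqref{e:dir}, this gives
$$\Pm\Phi^2\le\Pm(\lo\Delta v/H_I^*)+C\lambda^2.$$
Write $v=\int_0^\infty1(v>y)\,dy$. The positive variation of $v$, starting from $-\infty$, is at most that of $\hat F$, hence at most $1$. By the coarea formula, the number of components of $\{v>y\}$ has integral at most $1$ over $y$. Each component lies in $\{H<1-\lambda\}$. Summing \eqref{e:cut} over components and integrating gives
\begin{equation}\label{e:quad}
(\Pm\Phi)^2\le\Pm\Phi^2\lesssim\kappa\lambda\|v\|_1+\lambda^2.
\end{equation}
Here and below, integral norms are taken over $[0,1]$.

For a lower bound, note that the sum of $(\Delta v)_-$ over a subject's cells is at least $\max_jv(U_j)\ge M^{-1}\sum_jv(U_j)$. Cells with $H_I\le\lambda$ contribute at most $\lambda$ each to this sum, and the other cells have $F_{i,I}\ge H_I/2$. Hence $P\Phi\ge\|v\|_1/(2c_0M)-C\lambda$. Lemma~\ref{l:ulln}, applied to $\min\{z_-/(H_I\vee\lambda),1\}$, gives the same bound for $\Pm\Phi$. With \eqref{e:quad} we obtain $\|v\|_1\lesssim\kappa\lambda$. Since $u$ has total variation at most $2$,
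\begin{equation}\label{e:l1}
\lambda\sum_k\sup_{B_k}u_+\lesssim\|u_+\|_1+\lambda\lesssim\kappa\lambda.
\end{equation}

\textbf{Step 3: a perturbation at the maximum.} Fix a small constant $\theta\le1/2$, to be chosen in Step 4. We may suppose $\Gamma\ge C_1\lambda$, where $C_1$ is large depending on $\theta$ and $c_0$. Choose $t_*$ so nearly maximizing $wu$ that, with $w_*=w(t_*)>0$ and $D=\Gamma/w_*$, we have $u(t_*)\ge D-\lambda$. Then
\begin{equation}\label{e:max}
u(s)\le Dw_*/w(s)\quad(s<1),\qquad\text{so that}\qquad u(s)\le D\quad(s\le t_*).
\end{equation}
For either form of $w$, we have $w(t)u(t)\le c_0(1-t)$. Thus $w_*\ge1-t_*\ge(\Gamma-\lambda)/c_0\ge\lambda/\theta$. Also $D\ge2(\sigma+\lambda)$.

For $0<y<\lambda$, let
$$J_y=\{t\in[0,t_*+\lambda]:\hat F(t)>\hat F(t_*)-y\}.$$
If $t<t_*$ lies in $J_y$, then $H(t_*)-H(t)\le\lambda+u(t)-u(t_*)\le2\lambda$. Using monotonicity and the density bounds, we get
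$$[t_*,t_*+\lambda]\subset J_y\subset[t_*-\sigma,t_*+\lambda],\qquad u\ge D-\sigma>\lambda\ \text{ on }J_y.$$
The function $\psi=\int_0^\lambda1_{J_y}dy$ equals $\min\{(\hat F-\hat F(t_*)+\lambda)_+,\lambda\}$ up to $t_*+\lambda$, and zero afterwards. Since $\hat F(t_*)\ge\lambda$, \eqref{e:dir} applies to $\psi$. Short intervals contribute at most $C\lambda^3$ to $\Pm(\Delta\psi/\hat F_I)$, because only $O(1)$ bins meet the support of $\psi$. Consequently some $J=J_y$ satisfies
\begin{equation}\label{e:local}
\Pm(\lo\Delta1_J/\hat F_I)\ge-C\lambda^2.
\end{equation}

Consider an observed long interval with exactly one endpoint in $J$. If it is left-censored, $\hat F_I\ge H_I^*+D/2$. If it is right-censored, $\hat F_I\le H_I^*-D/2$. We use the inequality $1/a-1/b\ge b-a$ for $0<a\le b\le1$. In both cases it gives
$$\Delta1_J/\hat F_I\le\Delta1_J/H_I^*-D/2.$$
If the interval is interior and $R\in J$, then $\hat F_I\ge H_I-\sigma+D-u(L)$, where $D-u(L)\ge0$ and $H_I>2\sigma$. The same inequality gives
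$$\frac1{\hat F_I}\le\frac1{H_I}+\frac{2\sigma}{H_I^2}-D+u_+(L).$$
If it is interior and $L\in J$, then $\hat F_I\le H_I+\sigma+u(R)-D$. The tangent line to $1/z$ at $H_I\le1$ gives
$$-\frac1{\hat F_I}\le-\frac1{H_I}+\frac{\sigma}{H_I^2}-D+u_+(R)+\frac{(u(R)-D)_+}{H_I^2}.$$
Let $Q$ be the $\Pm$-mass of the long intervals with exactly one endpoint in $J$. Let $\Pm'$ be the restriction of $\Pm$ to the interior ones among them, and let $s$ denote the endpoint outside $J$. Combining the last three displays with \eqref{e:local} and \eqref{e:cut} yields
\begin{equation}\label{e:balance}
DQ\lesssim\kappa\lambda^2+\lambda\Pm'H_I^{-2}+\Pm'u_+(s)+\Pm'\{(u(s)-D)_+/H_I^2\}.
\end{equation}

\textbf{Step 4: the terms of \eqref{e:balance}.} The interval $J$ contains a bin $B$. Suppose $B\subset[1/3,1]$. The intervals with $R\in B$ that are left-censored or have length at least $1/(2c_0^2)$ have $\nu$-mass at least $|B|/(2c_0)$. Each has $F_{i,I}\gtrsim1$ and, for small $\lambda$, is counted in $Q$. If $B\not\subset[1/3,1]$, then $B\subset[0,2/3]$, and we argue symmetrically with $L\in B$. By \eqref{e:count}, applied to these sets for all bins, $Q\gtrsim\lambda$.

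A long interval counted in \eqref{e:bins} has $H_I\gtrsim j\lambda$, and $J$ meets $O(1)$ bins. Hence
$$\Pm'H_I^{-2}\lesssim\lambda\sum_{j\le4/\lambda}\{j^{-2}+(j\lambda)^\rho/j\}\lesssim\kappa\lambda,\qquad
\Pm'\{1(s\in B_k)/H_I\}\lesssim\lambda^2\quad\text{for every }k.$$
By \eqref{e:l1}, $\Pm'u_+(s)\le\Pm'\{u_+(s)/H_I\}\lesssim\kappa\lambda^2$.

The last term of \eqref{e:balance} vanishes if $w\equiv1$. Otherwise only $s=R>t_*$ contributes, and then $s-t_*\lesssim H_I$. If $s-t_*\le\theta w_*$, then \eqref{e:max} gives $(u(s)-D)_+\le2D(s-t_*)/w_*\lesssim DH_I/w_*$. Such $s$ occupy $O(\theta w_*/\lambda)$ bins, so they contribute $O(\theta\lambda D)$. The remaining intervals have $H_I\gtrsim\theta w_*$, so they contribute $O\{\kappa\lambda^2/(\theta w_*)\}$. Altogether,
$$\lambda D\le C\theta\lambda D+C\kappa\lambda^2/(\theta w_*),$$
with $C$ independent of $\theta$ and $C_1$. Choosing $C\theta\le1/2$ gives $\Gamma=Dw_*\lesssim\kappa\lambda$. This proves \eqref{e:goal} and part (a).

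\textbf{Step 5: the forest.} We have $\omega(A)\lesssim\operatorname{diam}A$. For (b), average (a) over the good trees and apply Lemma~\ref{l:diam} with the largest permitted $d$. If there is no such $d$, the claim is trivial. Otherwise $(1-\pi\alpha'/p)^d\lesssim(\nm/n)^\gamma$, and the other terms of the lemma are $O\{(\log n/\nm)^{1/2}\}$. For (c), \eqref{e:rect} gives $n_A\gtrsim nr^p$ for every terminal node of a good tree, so $\lambda(A)\lesssim r$. \qed

\subsection{Proof of Theorem~\ref{t:smooth}}
We represent the smoothed error through an integral equation, as in the smooth functional theory of Geskus and Groeneboom (1999); see also Groeneboom (2014). Here the equation is truncated near the diagonal and evaluated at the fixed function $H$.

By the preceding proof, we may assume $\sup_{[0,1]}|u|\le\delta:=C\kappa\lambda$, with $C\ge1$. We may also assume that $\delta$ is small, since otherwise the claim is trivial. Bins now have length of order $\delta$, and \emph{long} now means $H_I>4\delta$. Write $t\in I$ for $L<t\le R$, and put
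$$\ell=\log n,\qquad e(t)=\min(t,1-t)+\delta,\qquad b_I=H_I\vee4\delta,\qquad\chi_t=\lo1(t\in I),$$
$$\DD f=\Pm f-\nu(H_If),\qquad W(t)=\DD(\chi_t/H_I),\qquad\Theta(t)=\nu\{1(t\in I)\Delta u/b_I\}.$$

\textbf{Step 1: linearization.} We show that
\begin{equation}\label{e:lin}
|\Theta(t)-W(t)|\lesssim\delta^2\ell^2/e(t),\qquad0\le t\le1.
\end{equation}
For an interval $B\subset[0,1]$ of length $O(\delta)$, let $1^B$ indicate that $I$ has an endpoint in $B$. Then
\begin{equation}\label{e:nub}
\nu\{1(t\in I)1^B/b_I\}\lesssim\delta\ell/e(t).
\end{equation}
Indeed, interior intervals contribute $O(\delta\ell)$, and the others have mass $O(\delta)$ and satisfy $b_I\gtrsim e(t)$.

Apply \eqref{e:both} with the weights $\lo\min(1,j\delta/H_I)$, $1\le j\le\lceil1/\delta\rceil$. If a bin $B$ is at distance $z_B$ from $t$, then on $\{\chi_t1^B=1\}$ we have $H_I\ge j\delta$ for some $j$ with $j\delta\asymp z_B+\delta$. So for every interval $J\subset B$,
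\begin{equation}\label{e:piece}
|\DD\{\chi_t1_J(R)/H_I^2\}|+|\DD\{\chi_t1_J(L)/H_I^2\}|\lesssim\frac{\delta^2\ell}{e(t)(z_B+\delta)}.
\end{equation}
On each bin, $u$ has supremum and variation $O(\delta)$, because $\hat F$ is monotone and within $\delta$ of $H$. Thus $u1_B$ is a signed mixture of indicators of subintervals, with total weight $O(\delta)$. Also $\sum_B(z_B+\delta)^{-1}\lesssim\ell/\delta$, and \eqref{e:nub} and \eqref{e:piece} give $\Pm(\chi_t1^B/H_I^2)\lesssim\delta\ell/e(t)$. Summing over bins, we obtain
\begin{equation}\label{e:rem}
|\DD(\chi_t\Delta u/H_I^2)|+\delta^2\,\Pm(\chi_t/H_I^3)\lesssim\delta^2\ell^2/e(t).
\end{equation}

By \eqref{e:kkt} applied to point masses, $d(s)=\Pm\{1(s\in I)/\hat F_I\}$ is at most $1$. Its integral under $\hat F$ is $1$, so $d=1$ almost everywhere under $\hat F$. The window $V=(t-3c_0\delta,t+3c_0\delta]\cap(0,1]$ has $\hat F$-mass at least $\delta$.

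The intervals that meet $V$ and are not long have $\nu$-mass $O\{\delta^2/e(t)\}$. To see this, note that the interior ones have mass $O(\delta^2)$, while the others have mass $O(\delta)$ and occur only if $e(t)\lesssim\delta$. Their $\Pm$-mass is therefore $O\{\delta^3/e(t)\}$, by \eqref{e:count} with $V$ enlarged to a union of bins. This mass bounds their contribution to the integral of $d$ over $V$ under $\hat F$. Hence there is $s\in V$ with
$$\Pm(\chi_s/\hat F_I)=1+O\{\delta^2/e(t)\}=\nu\chi_s+O\{\delta^2/e(t)\}.$$
The second equality uses $\nu(s\in I)=1$.

On long intervals, $1/\hat F_I=1/H_I-\Delta u/H_I^2+O(\delta^2/H_I^3)$. Since $e(s)\asymp e(t)$, \eqref{e:rem} gives
$$W(s)=\nu(\chi_s\Delta u/H_I)+O\{\delta^2\ell^2/e(t)\}=\Theta(s)+O\{\delta^2\ell^2/e(t)\}.$$
Finally, $1(s\in I)$ and $1(t\in I)$ differ only if $I$ has an endpoint between $s$ and $t$. By \eqref{e:nub} and \eqref{e:both}, both $\Theta(s)-\Theta(t)$ and $W(s)-W(t)$ are $O\{\delta^2\ell/e(t)\}$. This proves \eqref{e:lin}.

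\textbf{Step 2: the integral equation.} Let $q$ and $g$ now denote the intensities averaged over the node, with $g$ extended symmetrically to $[0,1]^2$. The first and last examinations have Lipschitz intensities
$$q_0(t)=q(t)-\int_0^tg(s,t)\,ds,\qquad q_1(t)=q(t)-\int_t^1g(t,s)\,ds.$$
Define
$$a_0(t)=\frac{q_0(t)}{H(t)\vee4\delta}+\frac{q_1(t)}{\{1-H(t)\}\vee4\delta},\qquad a(t,s)=\frac{g(t,s)}{|H(t)-H(s)|\vee4\delta},$$
$$\LL\phi(t)=a_0(t)\phi(t)+\int_0^1a(t,s)\{\phi(t)-\phi(s)\}\,ds.$$
Then $\EE(\phi,v):=\nu(\Delta\phi\,\Delta v/b_I)=\int v\,\LL\phi$. The function $q_0$ is bounded below near $0$, the function $q_1$ is bounded below near $1$, and $H'$ is Lipschitz. So $a_0$ and $a$ are Lipschitz and, almost everywhere,
\begin{equation}\label{e:ker}
a_0\lesssim1/e\lesssim1+a_0,\qquad|a_0'|\lesssim1/e^2,\qquad a+|(\partial_t+\partial_s)a|\lesssim(|t-s|+\delta)^{-1},
\end{equation}
where $e=e(t)$.

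Telescoping and the Cauchy--Schwarz inequality give $\EE(\phi,\phi)\ge\nu\{(\Delta\phi)^2\}\ge M^{-2}\int q\phi^2$. Thus $\LL$ is self-adjoint and invertible on $L_2$, with $\|\phi\|_2\lesssim\|\LL\phi\|_2$. The identity $\phi=(\LL\phi+\int a\phi\,ds)/(a_0+\int a\,ds)$ shows that $\phi$ is continuous, or Lipschitz, whenever $\LL\phi$ is.

At a positive maximum $t$ of a continuous $\phi$, the bounds $a\ge g$ and $a_0\ge q_0+q_1$ give $\LL\phi(t)\ge2q(t)\phi(t)-c_0\|\phi\|_1$. Applying this to $\pm\phi$ yields $\|\phi\|_\infty\lesssim\|\LL\phi\|_\infty$. By duality, $\|v\|_1\lesssim\|\LL v\|_1$ for $v\in L_2$. Moreover, $\int a_0|v|\le\EE(v,\operatorname{sgn}v)\le\|\LL v\|_1$. Hence
\begin{equation}\label{e:wl1}
\int_0^1|v(t)|/e(t)\,dt\lesssim\|\LL v\|_1.
\end{equation}

Fix $t_0\le\tau$. Let $\Psi(s)=k_h(t_0-s)-k_h(t_0+s)$ and $\phi=\LL^{-1}\Psi$. We have $\|\Psi\|_1\le1$ and $\|\Psi\|_\infty+\|\Psi'\|_1\lesssim1/h$. Therefore $\|\phi\|_\infty\lesssim1/h$ and $\int|\phi|/e\lesssim1$. The equation $\LL\phi=\Psi$ then gives $a_0|\phi|\lesssim\ell/h$, so $|\phi(t)|\lesssim e(t)\ell/h$. Differentiating the equation and integrating by parts in $s$ gives
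$$\LL\phi'=\Psi'-a_0'\phi-\int_0^1\{(\partial_t+\partial_s)a\}\{\phi(t)-\phi(s)\}\,ds+\Big[a(t,s)\{\phi(t)-\phi(s)\}\Big]_{s=0}^{s=1}.$$
By \eqref{e:ker}, the right side has $L_1$ norm $O(\ell^2/h)$.

Let $\mu$ be the signed measure with density $\phi'$ on $(0,1)$, an atom $\phi(0)$ at $0$, and an atom $-\phi(1)$ at $1$. By \eqref{e:wl1} and the pointwise bound on $\phi$,
\begin{equation}\label{e:mu}
\int\frac{d|\mu|(t)}{e(t)}\lesssim\frac{\ell^2}h,\qquad\text{while}\qquad\Delta\phi=\int1(t\in I)\,d\mu(t).
\end{equation}

\textbf{Step 3: conclusion.} Put $\xi=\lo\Delta\phi/H_I$, which is a fixed function given the covariates. By \eqref{e:lin} and \eqref{e:mu},
$$\int_0^1\Psi u=\EE(\phi,u)=\int\Theta\,d\mu=\DD\xi+O(\delta^2\ell^4/h).$$
We have $P\xi^2\le2\EE(\phi,\phi)=2\int\Psi\phi\lesssim1/h$ and $|\xi|\lesssim1/(h\delta)$. Bernstein's inequality gives
$$|(\Pm-P)\xi|\lesssim\{\Lambda/(mh)\}^{1/2}+\delta^2/h.$$
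By \eqref{e:nu} and the bound $\int a(t,s)\,ds\lesssim\kappa$,
$$|P\xi-\nu(H_I\xi)|\le2\omega\,\nu|\xi|\lesssim\omega\int(a_0+\kappa)|\phi|\lesssim\kappa\omega.$$
Apply these bounds for $t_0$ on a grid of mesh $1/m$. Between grid points, $\int_0^1\Psi u$ changes by $O\{\delta/(mh)\}=O(\delta^2/h)$.

Since $\tau<1$, we have $\int_1^\infty|\Psi u|\lesssim h^2$. The odd extension of $H$ is bounded and has a Lipschitz derivative on $[-1,1]$. Taylor's theorem therefore gives $|\int_0^\infty\Psi H-H(t_0)|\lesssim h^2$. As $\delta^2\ell^4\lesssim\lambda^2\log^6n$, part (a) follows.

For (b), terminal nodes of good trees have $\omega(A)\lesssim h^2$ and $n_A\gtrsim nr^p\asymp h^{-5}\log n$. Thus $\lambda(A)\lesssim h^{5/3}$. The last term in (a) is $O(h^{7/3}\log^6n)=o(h^2)$, and the others are $O(\kappa h^2)$. \qed

\subsection{Proof of Theorem~\ref{t:lower}}
We use the standard mixture method (Tsybakov, 2009, Chapter 2). Let $P_0,\dots,P_J$ be laws of one observation with a common covariate distribution. Suppose that the conditional laws under $P_1,\dots,P_J$ differ from those under $P_0$ on disjoint covariate sets. Their centered likelihood ratios are then orthogonal, so
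\begin{equation}\label{e:mix}
\chi^2\Big(\frac1J\sum_{j=1}^JP_j^n,\ P_0^n\Big)\le\frac1J\exp\Big\{n\max_j\chi^2(P_j,P_0)\Big\}.
\end{equation}
We may include all the examination times in an observation. In both parts, $P_0$ corresponds to $F^0(t|x)=t$ on $[0,1]$.

(a) Let $r=\{\log n/(\kappa n)\}^{1/(p+2+1/s)}$ and $h=r^{1/s}$. Take $J\asymp r^{-p}$ disjoint cubes of side $r$ in $\mathcal X$, with centers $x_j$. Let $\beta_1$ and $\beta_2$ be smooth functions with values in $[0,1]$, equal to $1$ at the origin, and supported in $(-1/2,1/2)^p$ and $(-1,1)$, respectively. Set
$$F^j(t|x)=t+\epsilon r\,\beta_1\{(x-x_j)/r\}\,\beta_2\{(t-\tau/2)/h\}.$$
For small fixed $\epsilon$ and large $n$, these functions belong to $\mathcal F_s$. Only cells with an endpoint within $h$ of $\tau/2$ change probability. Summing over cells gives
$$\chi^2(P_j,P_0)\lesssim\epsilon^2r^{p+2}h\Big\{1+\int_0^1\min(1,z/h)^2z^{\rho-1}dz\Big\}\lesssim\epsilon^2r^{p+2}h\kappa=\epsilon^2\frac{\log n}n.$$
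The logarithm arising here for $\rho=0$ is the one in the pointwise lower bound of Groeneboom and Ketelaars (2011).

Since $J$ grows as a power of $n$, \eqref{e:mix} tends to zero for small $\epsilon$. Every test of $P_0^n$ against the mixture therefore has error probabilities summing to at least $1-o(1)$. Apply this to the test that rejects when $\|\hat F-F^0\|_\tau\ge\epsilon r/2$. As $\|F^j-F^0\|_\tau=\epsilon r$, part (a) follows.

(b) Pass to a subsequence on which $\nm\lesssim\log n$. By \eqref{e:rect}, there is $C'$ such that all terminal nodes of good trees have length at most $r/2$, where $r=C'\log n/n$. Take $J=\lfloor1/r\rfloor$ disjoint windows of length $r$, with centers $x_j$. Let $F^*(t)=t+\epsilon t(1-t)$, where $0<\epsilon\le1/2$ and $C'\epsilon^2<1$. Let $P_j$ use $F^*$ in window $j$ and $F^0$ elsewhere. Then $\chi^2(P_j,P_0)\le\epsilon^2r$, so \eqref{e:mix} tends to zero.

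Suppose the forest is uniformly consistent when $F_0(\cdot|x)=F^*$ for all $x$. Couple this model with $P_j^n$, using the same covariates, the same subsamples, and the same intervals in window $j$. The partitions coincide, and every good tree gives the same estimate at $x_j$ in both models. Hence, under $P_j^n$, the estimate $1-\hat S_n(\tau|x_j)$ converges in probability to $F^*(\tau)$, uniformly in $j$.

It follows that the event $\|1-\hat S_n-F^0\|_\tau\ge\epsilon\tau(1-\tau)/2$ has probability tending to one under the mixture, and therefore under $P_0^n$. So the forest fails to be uniformly consistent at $F^*$ or at $F^0$. \qed

\begin{thebibliography}{99}\small
\bibitem{bps} Bettinger, J., Portier, F. and Saumard, A. (2025). On the pointwise and sup-norm errors for local regression estimators. arXiv:2507.07132.
\bibitem{blm} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
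\bibitem{cjk} Cho, H., Jewell, N. P. and Kosorok, M. R. (2022). Interval censored recursive forests. \emph{J. Comput. Graph. Statist.} 31. arXiv:1912.09983.
\bibitem{cui} Cui, Y., Zhu, R., Zhou, M. and Kosorok, M. R. (2022). Consistency of survival tree and forest models: splitting bias and correction. \emph{Statist. Sinica} 32.
\bibitem{gg} Geskus, R. and Groeneboom, P. (1999). Asymptotically optimal estimation of smooth functionals for interval censoring, case 2. \emph{Ann. Statist.} 27.
\bibitem{g96} Groeneboom, P. (1996). Lectures on inverse problems. In \emph{Lectures on Probability Theory and Statistics}, Lecture Notes in Math. 1648. Springer.
\bibitem{g14} Groeneboom, P. (2014). Maximum smoothed likelihood estimators for the interval censoring model. \emph{Ann. Statist.} 42.
\bibitem{gjw} Groeneboom, P., Jongbloed, G. and Witte, B. I. (2010). Maximum smoothed likelihood estimation and smoothed maximum likelihood estimation in the current status model. \emph{Ann. Statist.} 38.
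\bibitem{gk} Groeneboom, P. and Ketelaars, T. (2011). Estimators for the interval censoring problem. \emph{Electron. J. Stat.} 5.
\bibitem{gw} Groeneboom, P. and Wellner, J. A. (1992). \emph{Information Bounds and Nonparametric Maximum Likelihood Estimation}. Birkh\"auser.
\bibitem{rsf} Ishwaran, H., Kogalur, U. B., Blackstone, E. H. and Lauer, M. S. (2008). Random survival forests. \emph{Ann. Appl. Stat.} 2.
\bibitem{pl} Plancade, S. (2011). Estimation of conditional cumulative distribution function from current status data. arXiv:1110.5927.
\bibitem{sy} Schick, A. and Yu, Q. (2000). Consistency of the GMLE with mixed case interval-censored data. \emph{Scand. J. Statist.} 27.
\bibitem{ts} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem{vw} van der Vaart, A. and Wellner, J. A. (2000). Preservation theorems for Glivenko--Cantelli and uniform Glivenko--Cantelli classes. In \emph{High Dimensional Probability II}. Birkh\"auser.
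\bibitem{wa} Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. \emph{J. Amer. Statist. Assoc.} 113.
\bibitem{ww} Wager, S. and Walther, G. (2015). Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.
\bibitem{zjb} Zhang, Y., Ji, W. and Bradic, J. (2024). Adaptive split balancing for optimal random forest. arXiv:2402.11228.
\bibitem{zk} Zhu, R. and Kosorok, M. R. (2012). Recursively imputed survival trees. \emph{J. Amer. Statist. Assoc.} 107.
\end{thebibliography}
\end{document}
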